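# THE GENERALIZED DUALITY THEOREM ALONG A RAY, AND A CLASSIFICATION OF CLOSED CONES IN BANACH SPACES

Claude

*Autonomous unpublished manuscript*

Gol'shtein's generalized duality theorem [1] identifies the dual value of a convex program with the best value reachable when the constraints are violated by residuals tending to zero. This paper shows that the residuals can be placed on a single ray whenever the positive cone $K$ is closed and $K-K$ has finite codimension. No interior point is required, and the remaining data need not be closed or continuous. The ray can be chosen so that the perturbed problems on a whole segment have no duality gap. If the dual problem is feasible, they also have Lagrange multipliers on any prescribed countable subset of the segment. The same holds for closed problems whose feasible perturbations have a closed affine hull.

Among closed cones, the codimension condition is shown to be necessary for the result to hold for all problems. We also determine exactly when multipliers can be secured on the whole segment: this is possible for the positive cone of $c_0$, and impossible for those of $\ell_p$ and $L_p[0,1]$, $1\le p<\infty$. A different use of a single direction, namely to perturb the objective in $\mathbb R^n$, is found in [2, 3].

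**1.** Let $E$ and $E_1$ be real Banach spaces, $G\subset E$ a nonempty convex set, and $K\subset E_1$ a convex cone containing $0$, with dual cone $K^*$. Let $f:G\to\mathbb R$ be concave, and let $\Phi:G\to E_1$ be concave with respect to $K$. For $y\in E_1$ consider the problem

$$P(y):\qquad f(x)\to\sup,\qquad \Phi(x)+y\in K,\quad x\in G. \tag{1}$$

Its feasible points are called **plans**, and its value is denoted by $p(y)$, with $p(y)=-\infty$ if there are no plans. By "the problem" we mean $P(0)$. The function $p$ is concave on the convex set $D=\{p>-\infty\}=K-\Phi(G)$, and it does not decrease in the directions of $K$.

For $\lambda\in E_1^*$ put

$$\psi(\lambda)=\sup_{y\in D}\,[p(y)-\lambda(y)],\qquad q(y)=\inf_\lambda\,[\psi(\lambda)+\lambda(y)]. \tag{2}$$

Then $\psi(\lambda)=\sup_{x\in G}[f(x)+\lambda(\Phi(x))]$ for $\lambda\in K^*$, and $\psi(\lambda)=+\infty$ otherwise. Thus $q(y)\ge p(y)$ is the value of the Lagrangian dual of $P(y)$. Write $v=p(0)$ and $\tilde v=q(0)$. A **Lagrange multiplier** of $P(y)$ is a functional $\lambda$ such that $\psi(\lambda)+\lambda(y)=p(y)\in\mathbb R$.

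A **generalized plan** is a sequence of plans $x^{(k)}$ of problems $P(y_k)$, with $y_k\to0$, along which $f$ has a limit. Generalized plans can exist only if

$$0\in\overline D. \tag{3}$$

Theorem 1 of [1] states that, when they exist, the supremum of these limits is $\tilde v$. The linear case is due to Duffin [4], and the locally convex version is part of conjugate duality theory [5].

**2.** A bounded set $B$ is **σ-convex** if it contains all countable convex combinations of its elements. We call the problem **regular** if there is a bounded σ-convex set $B\subset D$ such that $\inf_Bp>-\infty$ and the affine hull $L$ of $B$ is closed and contains $D$. Under (3), $L$ is a linear subspace.

We call the problem **closed** if the set

$$\Gamma=\{(x,y,\rho):\ x\in G,\ \Phi(x)+y\in K,\ \rho\le f(x)\}$$

is closed. This is so, for example, when $G$ and $K$ are closed, $\Phi$ is continuous and $f$ is upper semicontinuous.

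**Proposition.** *The problem is regular in each of the following cases:*

*a) $K$ is closed and $K-K$ has finite codimension in $E_1$, while $G,f,\Phi$ are arbitrary;*

*b) the problem is closed and the affine hull of $D$ is closed.*

Case a) covers all inequality constraints in Banach lattices, together with finitely many equations. Case b) covers the constraints $Ax=b$, $x\ge0$ in a Banach lattice, with $A$ a bounded operator of closed range and $f$ upper semicontinuous.

**Theorem 1.** *Let the problem be regular and satisfy (3), and let $T\subset(0,1]$ be countable. There is $e\in E_1$ such that, for every $t\in(0,1]$, the problem $P(te)$ has plans, and*

$$p(te)=q(te)\quad(0<t\le1),\qquad \lim_{t\downarrow0}p(te)=\tilde v. \tag{4}$$

*If $\tilde v<+\infty$, then $P(te)$ has a Lagrange multiplier $\lambda_t$ for every $t\in T$. If $\tilde v$ is finite, any such multipliers satisfy $\psi(\lambda_t)\to\tilde v$ and $t\lambda_t(e)\to0$ as $t\to0$.*

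In particular, $\tilde v$ is reached on a generalized plan with $y_k=t_ke$. Since $\limsup_{t\downarrow0}p(te)\le\tilde v$ for every $e$ by (2), we also obtain a one-dimensional form of Theorem 2 of [1].

**Corollary.** *For a regular problem satisfying (3), $v=\tilde v$ if and only if $\limsup_{t\downarrow0}p(te)\le v$ for every $e\in E_1$.*

The earlier results of the form (4) known to me rest on an interior point. If $K$ has one, it can serve as $e$, by Slater's theorem and [1]. In finite dimensions one uses a relative interior point of $D$ [6, Theorem 7.5]. See [7] for semidefinite programs and [8] for the uniform relaxation of scalar inequalities.

The theorems of Robinson [9] and Attouch–Brezis [10] give multipliers at relative algebraic interior points of $D$, but already $D=\ell_2^+$ has no such points. The Brøndsted–Rockafellar theorem [11] applies to $q$. It does not show that $p=q$ at the points it produces, and it does not place them on a ray. Without any hypothesis, even a linear program in Hilbert space may have a gap at every point of $D$ [12].

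**3.** We next ask whether the countable set $T$ can be replaced by the whole segment.

**Theorem 2.** *Let the problem be regular and satisfy (3), and let $\tilde v<+\infty$. Suppose that there are $\theta\in L^{**}$ and $\kappa>0$ with*

$$\theta(\lambda)-\inf_{b\in B}\lambda(b)\ge\kappa|\lambda|\qquad(\lambda\in L^*). \tag{5}$$

*Then the conclusion of Theorem 1 holds with $T=(0,1]$.*

Condition (5) asks for an interior point of the weak\* closure of $B$ in $L^{**}$. The set $B$ itself may have empty interior, and $e$ is still an element of $E_1$.

Put $K_1=\{u\in K:|u|\le1\}$, and put $|\lambda|_K=\sup_{u\in K_1}\lambda(u)$ for $\lambda\in K^*$. Consider the condition that, for some constant $C$,

$$\sum_i|\lambda_i|_K\le C\,\Big|\sum_i\lambda_i\Big|_K\quad\text{for all finite families }\lambda_i\in K^*. \tag{6}$$

Conditions of this type are familiar in the theory of ordered Banach spaces [13, 14].

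**Theorem 3.** *Let $K\subset E_1$ be a closed convex cone.*

*a) The conclusion of Theorem 1 holds for all problems with cone $K$ that satisfy (3) if and only if $K-K$ has finite codimension. If the codimension is infinite, there is a closed problem with linear $f,\Phi$ and bounded $G$ for which*

$$v=0,\qquad\tilde v=1,\qquad\limsup_{t\downarrow0}p(te)\le0\quad\text{for every }e\in E_1.$$

*b) Let the codimension be finite. If (6) holds, then for every problem satisfying (3) and $\tilde v<+\infty$ the conclusion of Theorem 1 holds with $T=(0,1]$. If (6) fails, there is a closed problem with $v=\tilde v\in\mathbb R$ such that, for every $e\in E_1$, the problem $P(te)$ has a Lagrange multiplier for at most countably many $t>0$.*

Condition (6) holds for cones with an interior point. It also holds for the positive cones of $c_0$, of $C_0(S)$ and of the space of compact self-adjoint operators, where the norm is additive on positive functionals. It fails in $\ell_p$ and $L_p[0,1]$, $1\le p<\infty$, where $n$ disjoint positive functionals of norm one have a sum of norm $n^{1-1/p}$. In these spaces, therefore, every countable set $T$ can be prescribed, and in general no uncountable set can be obtained.

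**4.** For closed problems that are not regular, the best value along a ray is still the value of a dual problem. Let $v^\#$ be the infimum of $\sup_{x\in G}[f(x)+\lambda(\Phi(x))]$ over all linear functionals $\lambda$, continuous or not, that are nonnegative on $K$.

**Theorem 4.** *Let the problem be closed and have a plan. Then the conclusion of Theorem 1 holds without regularity, provided all linear functionals are admitted in (2) and as multipliers. In particular,*

$$\max_{e\in E_1}\ \limsup_{t\downarrow0}p(te)=v^\#.$$

For linear problems, the easy inequality $\le$ corresponds to [15, Proposition 3.3].

**5.** We turn to the proofs. Closed bounded convex sets are σ-convex, and σ-convexity is preserved by sums and by bounded linear maps. The following lemma is the standard open mapping argument for such sets [16, 17].

**Lemma 1.** *Let $W$ be a bounded σ-convex subset of a Banach space. If $\overline W$ contains a ball about $0$, so does $W$. This is the case whenever $W$ is symmetric and spans the space.*

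*Proof.* Suppose $\overline W$ contains the ball of radius $2r$, and let $|y_0|\le r$. Choose successively $w_k\in W$ so that $y_k=2y_{k-1}-w_k$ has norm at most $r$. Then $y_0=\sum_{k\ge1}2^{-k}w_k\in W$. The last assertion follows from Baire's theorem. ∎

*Proof of the Proposition.* a) Let $L_0=K-K$, and let $U$ be the unit ball of a finite-dimensional complement of $L_0$. By Lemma 1, $K_1-K_1+U$ contains a ball. Hence the projection along $L_0$ onto the complement is bounded, and $L_0$ is closed.

Choose $y_0,\dots,y_n\in D$ whose classes affinely span the image of $D$ in $E_1/L_0$, and put

$$B=\operatorname{conv}\{y_0,\dots,y_n\}+K_1. \tag{7}$$

On $B$ we have $p\ge\min_ip(y_i)$. The affine hull of $B$ is $\operatorname{aff}\{y_i\}+L_0$, which is closed and contains $D$.

b) Intersect $\Gamma$ with a closed ball centred at one of its points, and let $B$ be the projection of the intersection to $E_1$. Then $B$ is bounded and σ-convex, and $p$ is bounded below on it. Every point of $\Gamma$ can be moved into the ball along the segment joining it to the centre. Hence $\operatorname{aff}B=\operatorname{aff}D$. ∎

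**6.** *Proof of Theorem 1.* By Lemma 1 there is $r>0$ such that $B-B$ contains the ball of radius $r$ in $L$.

*Step 1: a ray that enters $D$.* Choose $y_k\in D$ with $|y_k|\le r4^{-k}$. If $p$ is unbounded above on every ball about $0$, require also $p(y_k)\ge k$. Write $y_k=4^{-k}(b_k'-b_k)$ with $b_k,b_k'\in B$, and put $b^*=\sum_{k\ge1}2^{-k}b_k'\in B$. Then

$$2^{-k}b^*=y_k+4^{-k}b_k+2^{-k}\sum_{j\ne k}2^{-j}b_j'\in y_k+2^{-k}B.$$

With $\tau_k=1/(2^k+1)$ this gives $\tau_kb^*\in(1-\tau_k)y_k+\tau_kB$. Hence $tb^*\in D$ for all $t\in(0,1]$.

If $p$ is unbounded above near $0$, then $p(\tau_kb^*)\to+\infty$. Concavity between $\tau_kb^*$ and $b^*$ gives $p(tb^*)=+\infty$ for $0<t<1$. Then $\psi\equiv+\infty$, and the theorem holds with $e=b^*/2$.

Otherwise some point $(0,M)$ lies outside the closure of the hypograph of $p$. A hyperplane strictly separating them is not vertical, by (3). So $\psi(\lambda_0)<+\infty$ for some $\lambda_0$, and $\tilde v<+\infty$.

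Replace $p$ by $p-\lambda_0-\psi(\lambda_0)$. This subtracts the same affine function from $q$ and shifts the multipliers by $\lambda_0$. We may therefore assume $p\le0$. From now on we use only the concavity of $p$ and formulas (2), and by the Hahn–Banach theorem we may work in $L$.

*Step 2: admissible directions.* Put $a=b^*/4$. Choose $c_0\ge1$ with $p\ge-c_0$ on $B$, and let $c(t)=\max\{c_0,-p(ta)\}$ for $0<t\le1$. By concavity, $p(\tau a)\ge-c(t)$ for $t\le\tau\le4$. In particular, $c$ is nonincreasing.

Call $e$ **admissible, of mass $\sigma$,** if $e\in a+\sigma B$ with $0\le\sigma\le1/4$. For $e=a+\sigma b$ and $t\le\tau\le2$ we have

$$\tau e=(1-\tau\sigma)\,\frac{\tau}{1-\tau\sigma}\,a+\tau\sigma b,\qquad t\le\frac{\tau}{1-\tau\sigma}\le4.$$

Therefore, for all admissible $e$,

$$-c(t)\le p(\tau e)\le0\qquad(t\le\tau\le2). \tag{8}$$

**Lemma 2.** *Let $e$ be admissible and $0<t\le1$.*

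*(i) If $e'\in e+sB$ with $0\le s\le1/4$, then $p(te')\ge p(te)-2c(t)s$.*

*(ii) For every $h\in L$ there are $s\in[0,|h|/(rt)]$ and $e'\in e+sB$ such that $p(te')\ge p(te+h)-2c(t)s$.*

*Proof.* Put $y=te$. If $b,b'\in B$, $0\le\beta<1/2$ and $(1-2\beta)h=\beta(b-b')$, then

$$y+\beta b=(1-2\beta)(y+h)+\beta(2y)+\beta b'.$$

Concavity, (8) and $p\le0$ give $p(y+\beta b)\ge p(y+h)-2c(t)\beta$.

For (i), take $h=0$, $b'=b$ and $\beta=ts$. For (ii), write $h=\gamma(b-b')$ with $\gamma=|h|/r$, and take $\beta=\gamma/(1+2\gamma)$ and $s=\beta/t$. In both cases $\beta\le s$. ∎

We shall also use a standard fact. Suppose that $p(y)$ is finite and

$$p(y+h)\le p(y)+M|h|\quad\text{for all small }h\in L. \tag{9}$$

Then $P(y)$ has a multiplier. Indeed, (9) extends to all $h\in L$ by concavity. It remains to separate the hypograph of $p$ from the open convex set $\{(y+h,\rho):\rho>p(y)+M|h|\}$.

*Step 3: multipliers on $T$.* We use the ordering argument of Bishop–Phelps and Ekeland, in the monotone form of Brezis and Browder [18]. Lemma 2(i) takes the place of semicontinuity.

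Enlarge $T=\{t_1,t_2,\dots\}$ so that it contains the rationals of $(0,1]$. Choose $w_j>0$ with $\sum_jw_jc(t_j)\le1$. On pairs $z=(\sigma,e)$, where $e$ is admissible of mass $\sigma$, define

$$\Theta(z)=\sum_jw_j\,[\,p(t_je)+2c(t_j)\sigma\,]\in[-1,\tfrac12].$$

Write $z\le z'$ if $\sigma\le\sigma'$ and $e'-e\in(\sigma'-\sigma)B$. By Lemma 2(i), *each term* of $\Theta$ is nondecreasing in this order. Write $z\preceq z'$ if, in addition, $\Theta(z')-\Theta(z)\ge12(\sigma'-\sigma)$. Both relations are reflexive and transitive.

Start from $z_0=(0,a)$. Every $z\succeq z_0$ has mass at most $1/8$. Choose $z_{n+1}\succeq z_n$ with

$$\sigma_{n+1}\ge\sup\{\sigma':z'\succeq z_n\}-2^{-n}.$$

By σ-convexity, the $z_n$ converge to a pair $z=(\sigma,e)$ with $\sigma\le1/8$ and $z\ge z_n$ for all $n$. For $m\ge n$,

$$\Theta(z)\ge\Theta(z_m)\ge\Theta(z_n)+12(\sigma_m-\sigma_n).$$

Letting $m\to\infty$ gives $z\succeq z_n$. Consequently any $z'\succeq z$ has $\sigma'\le\sigma_{n+1}+2^{-n}$ for all $n$, so that $\sigma'=\sigma$.

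It follows that $\Theta(\sigma+s,e')\le\Theta(z)+12s$ whenever $e'\in e+sB$ and $0\le s\le1/8$. Since no term of $\Theta$ decreases, for each $j$ separately we get

$$p(t_je')\le p(t_je)+12s/w_j.$$

Together with Lemma 2(ii), this gives

$$p(t_je+h)\le p(t_je)+\frac{12/w_j+2c(t_j)}{rt_j}\,|h|\qquad(h\in L,\ |h|\le rt_j/8).$$

This is (9), so every $P(t_je)$ has a multiplier.

*Step 4: the segment and the limit.* We have $p\le q\le0$. By (8), the concave functions $t\mapsto p(te)$ and $t\mapsto q(te)$ are finite, hence continuous, on $(0,2)$. They agree on $T$, and therefore on $(0,1]$.

As an infimum of continuous affine functions, $q$ is upper semicontinuous, so $\limsup_{t\downarrow0}q(te)\le q(0)$. If $q(0)$ is finite, we also have $q(te)\ge(1-t)q(0)+tq(e)$. This proves (4).

Finally, return to the original $p$, and let $\tilde v$ be finite. A multiplier $\lambda_t$ satisfies $p(2te)\le\psi(\lambda_t)+2t\lambda_t(e)=2p(te)-\psi(\lambda_t)$. Hence

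$$\tilde v\le\psi(\lambda_t)\le2p(te)-p(2te)\to\tilde v,$$

and $t\lambda_t(e)=p(te)-\psi(\lambda_t)\to0$. ∎

**7.** *Proof of Theorem 2.* We keep the normalization and notation of Steps 1 and 2. Applying (5) to $\pm\lambda$ gives

$$\inf_B\lambda\le\theta(\lambda)\le\sup_B\lambda\qquad(\lambda\in L^*). \tag{10}$$

The plan is to perturb first in the direction $\theta$ of the bidual, and then to imitate this perturbation by an element of $L$, uniformly in $t$. Let $e$ be admissible of mass $\sigma$, and let $s>0$ satisfy $\sigma+2s\le1/4$. Put

$$d(t)=\inf_{\lambda\in L^*}\,[\psi(\lambda)+t\lambda(e)+ts\,\theta(\lambda)].$$

We have $d(t)\le\psi(0)\le0$, and $d(t)\ge\inf_{b\in B}p(t(e+sb))$ by (10). By (8), the concave function $d$ is finite and continuous on $(0,2)$.

**Lemma 3.** *Let $0<\tau<1$ and $\eta>0$. There is $e'\in e+s'B$, with $s\le s'\le2s$, such that for every $t\in[\tau,1]$ some $\lambda\in L^*$ satisfies both*

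$$\psi(\lambda)+t\lambda(e)+ts\,\theta(\lambda)-d(t)\le\eta, \tag{11}$$

$$\psi(\lambda)+t\lambda(e')-p(te')\le\eta. \tag{12}$$

*Proof.* Put $\varepsilon=\eta/3$. For each $t\in[\tau,1]$ choose a functional for which the left side of (11) is at most $\varepsilon$.

The admissible directions $e'$ form a bounded set. By (8) and concavity, the functions $t\mapsto p(te')$ have a common Lipschitz constant on $[\tau,1]$. Compactness therefore yields points $t_1,\dots,t_n\in[\tau,1]$, with chosen functionals $\lambda_1,\dots,\lambda_n$, having the following property. For each $t\in[\tau,1]$ there is an $i$ such that the left sides of (11) and (12), with $\lambda=\lambda_i$, change by at most $\varepsilon$ between $t_i$ and $t$, whatever the admissible $e'$. It thus suffices to find $e'$ with

$$\psi(\lambda_i)+t_i\lambda_i(e')\le p(t_ie')+2\varepsilon\qquad(i=1,\dots,n). \tag{13}$$

Let $A\subset(L\times\mathbb R\times\mathbb R)^n$ be the convex set of vectors with components

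$$\big(z_i-t_i(e+sb),\ \ \rho_i-d(t_i),\ \ \lambda_i(b)-\theta(\lambda_i)\big),$$

where $b\in B$, $z_i\in D$ and $\rho_i\le p(z_i)$. We claim that $0\in\overline A$.

If not, some functional with components $(-\mu_i,\alpha_i,\beta_i)$ has negative supremum on $A$. Necessarily $\alpha_i\ge0$. The variable $b$ enters through $\nu=\sum_i(t_is\mu_i+\beta_i\lambda_i)$, and $\sup_B\nu\ge\theta(\nu)$ by (10). The supremum on $A$ is therefore at least

$$\sum_i\Big[\sup_{z\in D}\big(\alpha_ip(z)-\mu_i(z)\big)+t_i\mu_i(e)+t_is\,\theta(\mu_i)-\alpha_id(t_i)\Big].$$

A term with $\alpha_i>0$ is nonnegative, by the definition of $d$ applied to $\mu_i/\alpha_i$. A term with $\alpha_i=0$ is nonnegative by (10), because $t_i(e+sB)\subset D$. This contradiction proves the claim.

Hence for every $\delta>0$ there are $b\in B$ and $h_i\in L$, $|h_i|\le\delta$, such that

$$p(t_i(e+sb)+h_i)\ge d(t_i)-\delta,\qquad\lambda_i(b)\le\theta(\lambda_i)+\delta.$$

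Lemma 2(ii) gives $u_i\in s_iB$, with $s_i\le\delta/(r\tau)$, such that

$$p(t_i(e+sb+u_i))\ge d(t_i)-\delta-2c(\tau)s_i.$$

Put $e'=e+sb+\sum_ju_j$. For small $\delta$ we have $\sum_js_j\le s$, so all these directions are admissible. Lemma 2(i) and the choice of $\lambda_i$ now give

$$p(t_ie')\ge d(t_i)-O(\delta),\qquad\psi(\lambda_i)+t_i\lambda_i(e')\le d(t_i)+\varepsilon+O(\delta).$$

The implied constants do not depend on $\delta$, since $n$ and the $\lambda_i$ were fixed first. For small $\delta$ we obtain (13). ∎

Start with $e_0=a$. For $k\ge1$, apply Lemma 3 to $e_{k-1}$ with $s=s_k=2^{-k-3}$, $\tau=2^{-k}$ and $\eta=\eta_k=4^{-k}$, and call the result $e_k$. This is permitted because $\sum_k2s_k=1/4$. By σ-convexity, the $e_k$ converge to an admissible $e$.

Fix $t\in(0,1]$. For $2^{-k}\le t$, let $\lambda_k$ be the functional supplied at stage $k$, and let $d_k$ be the function $d$ of that stage. By (2), (11) and (12),

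$$p(te_k)+ts_{k+1}\theta(\lambda_{k+1})\le d_{k+1}(t)+\eta_{k+1}\le p(te_k)+\eta_k+ts_{k+1}\theta(\lambda_k)+\eta_{k+1}.$$

Thus $\theta(\lambda_{k+1})\le\theta(\lambda_k)+2^{5-k}/t$, and the sequence $\theta(\lambda_k)$ is bounded above.

Next, (12) gives $\psi(\lambda_k)+t\lambda_k(e_k)\le1$. By (8),

$$-c(t)\le p(2te_k)\le\psi(\lambda_k)+2t\lambda_k(e_k)\le2-\psi(\lambda_k).$$

Also $-\inf_B\lambda_k\le\psi(\lambda_k)+c_0$ by (2). Condition (5) now yields $\kappa|\lambda_k|\le\theta(\lambda_k)+2+2c(t)$. So $|\lambda_k|\le M_t$ for a constant $M_t$ independent of $k$.

For $z\in D$, (2) and (12) give

$$p(z)\le p(te_k)+\eta_k+M_t|z-te_k|.$$

By Lemma 2(i), $\limsup_kp(te_k)\le p(te)$. Hence $p(z)\le p(te)+M_t|z-te|$, which is (9). So $P(te)$ has a multiplier for every $t\in(0,1]$, and Step 4 completes the proof. ∎

**8.** *Proof of Theorem 3.* The sufficiency in a) follows from the Proposition and Theorem 1. Three assertions remain. As before, $L_0=K-K$.

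*Infinite codimension.* Put $W=K_1-K_1$ and $\delta_n=1/n!$. We construct $z_n\in E_1$ inductively. The symmetric σ-convex set $W_n=W+\sum_{j<n}[-z_j,z_j]$ does not span $E_1$. By Lemma 1, its closure contains no ball about $0$. Separation gives a functional $\mu_n$ of norm one whose absolute value on $W_n$ is at most $\delta_n/n$. Choose $z_n$ with $\mu_n(z_n)=\delta_n$ and $|z_n|\le2\delta_n$.

Suppose that $(\gamma_n)$ is bounded and $w=\sum\gamma_nz_n\in L_0$. Take $C\ge\sup|\gamma_n|$ with $w\in CW$. Applying $\mu_n$ to $w-\sum_{j<n}\gamma_jz_j\in CW_n$, we get

$$|\gamma_n|\delta_n\le C\delta_n/n+2C\sum_{j>n}\delta_j\le3C\delta_n/n.$$

Thus $\gamma_n\to0$.

Split $\mathbb N$ into infinite sets $N_1,N_2,\dots$ and put $y_k=\sum_{n\in N_k}z_n$. Then $y_k\to0$. By what was just proved, for $x\in\ell_1$,

$$\sum_kx_ky_k\in L_0\quad\Longrightarrow\quad x=0. \tag{14}$$

Take

$$E=\ell_1,\quad G=\Big\{x\ge0:\sum x_k\le1\Big\},\quad f(x)=\sum x_k,\quad\Phi(x)=-\sum x_ky_k.$$

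By (14), $v=0$. Since $p(y_k)=1$, $y_k\to0$ and $\psi(0)=1$, we have $\tilde v=1$. If $x$ and $x'$ are plans of $P(te)$ and $P(t'e)$ with $t,t'>0$, then (14) gives $x/t=x'/t'$. Hence $p(te)\le C_et$ for all $t>0$, with a constant $C_e$ depending only on $e$. This completes a).

*Finite codimension, with (6).* We verify (5) for the set (7). By (6), the convex hull of $\{\lambda\in K^*:|\lambda|_K=1\}$, restricted to $L_0$, lies at a positive distance from $0$ in $L_0^*$. Separation gives $\theta_0\in L_0^{**}$ with $\theta_0(\lambda)\ge|\lambda|_K$ for $\lambda\in K^*$. (If the hull is empty, take $\theta_0=0$.) Regard $\theta_0$ as an element of $L^{**}$.

Let $\lambda\in L^*$ and $m=-\inf_{K_1}\lambda\ge0$. The functional $y\mapsto\inf_{u\in K}[m|y-u|+\lambda(u)]$ is finite and sublinear on $L$. Any linear minorant $\mu$ of it has $|\mu|\le m$ and $\lambda-\mu\ge0$ on $K$. Therefore

$$\theta_0(\lambda)\ge|\lambda-\mu|_K-|\theta_0|m\ge\sup_{K_1}\lambda-(1+|\theta_0|)m.$$

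With $\gamma=1/(2+|\theta_0|)$ this becomes

$$\gamma\theta_0(\lambda)-\inf_{K_1}\lambda\ge\gamma\Big(\sup_{K_1}\lambda-\inf_{K_1}\lambda\Big).$$

The barycentre $\bar y$ of the points $y_0,\dots,y_n$ in (7) satisfies

$$\lambda(\bar y)-\min_i\lambda(y_i)\ge\frac{\max_i\lambda(y_i)-\min_i\lambda(y_i)}{n+1}.$$

Put $\theta=\gamma\theta_0+\bar y$ and $\gamma'=\min\{\gamma,1/(n+1)\}$. Adding the last two inequalities gives

$$\theta(\lambda)-\inf_B\lambda\ge\gamma'\sup_{B-B}\lambda\ge\gamma'r|\lambda|.$$

So Theorem 2 applies.

*Failure of (6).* For each $n\ge1$ there are finitely many $\lambda_{nj}\in K^*$, with $|\lambda_{nj}|_K=1$, which have a convex combination $\bar\lambda_n$ satisfying $|\bar\lambda_n|_K\le4^{-n}$. Choose numbers $\beta_{nj}\in[0,2^{-n}]$, pairwise distinct for fixed $n$, and put

$$g_n(x)=\min_j\,[\beta_{nj}+2^n\lambda_{nj}(x)].$$

On $K$ we have $0\le g_n(x)\le2^{-n}+2^n\bar\lambda_n(x)\le2^{-n}(1+|x|)$. Hence $f=\sum_ng_n$ is continuous, concave and nondecreasing on $K$.

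Take $E=E_1$, $G=K$ and $\Phi(x)=-x$. The problem is closed, $D=K$, and $p=f$ on $K$. By the Corollary, $v=\tilde v=f(0)$.

If $e\notin K$, then $P(te)$ has no plans for $t>0$. Let $e\in K$. For fixed $n$, the affine functions $t\mapsto\beta_{nj}+2^nt\lambda_{nj}(e)$ are pairwise distinct. So for all $t$ outside a countable set, each minimum $g_n(te)$ is attained at a single index $j(n)$.

Suppose that $P(te)$ has a multiplier $\lambda$ for such a $t$. For fixed $n$, $u\in K_1$ and small $s>0$,

$$s\lambda(u)\ge f(te+su)-f(te)\ge g_n(te+su)-g_n(te)=2^ns\,\lambda_{n\,j(n)}(u).$$

Thus $|\lambda|\ge2^n$ for every $n$, which is impossible. ∎

**9.** *Proof of Theorem 4.* Construct $B$ as in part b) of the Proposition, with the ball centred at a point of $\Gamma$ whose $y$-component is $0$. Then $0\in B$, and $Z=\operatorname{span}B$ contains $D$. It therefore contains $K$ and $\Phi(G)$.

Give $Z$ the gauge of $W=B-B$ as its norm. This norm is stronger than that of $E_1$, since $W$ is bounded. If $w_k\in\alpha_kW$ with $\alpha_k>0$ and $\sum\alpha_k<\infty$, then σ-convexity gives $\sum_{k>n}w_k\in(\sum_{k>n}\alpha_k)W$ for every $n$. Hence $Z$ is complete, and $B$ is bounded and σ-convex in $Z$.

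With $Z$ in place of $E_1$, the problem is regular and satisfies (3). Let $e$ be given by Theorem 1, and let $q_Z$ be the dual value function formed with $Z^*$. Let $q^\#$ be the one formed with all linear functionals on $E_1$. Every element of $Z^*$ extends linearly to $E_1$, so $p\le q^\#\le q_Z$ on $Z$. Hence $p(te)=q^\#(te)$ for $0<t\le1$, and the multipliers for $t\in T$ extend to $E_1$.

For every $e'\in E_1$, weak duality gives $\limsup_{t\downarrow0}p(te')\le v^\#$. On the other hand,

$$v^\#\le q_Z(0)=\lim_{t\downarrow0}p(te).$$

So the limit along $e$ equals $v^\#$. The assertion about $\psi(\lambda_t)$ and $t\lambda_t(e)$ follows exactly as in Step 4. ∎

## CITED LITERATURE

1. E. G. Gol'shtein, Dual problems of convex and fractional-convex programming in functional spaces, *Dokl. Akad. Nauk SSSR* 172 (1967).
2. R. G. Jeroslow, A limiting Lagrangian for infinitely constrained convex optimization in $R^n$, *J. Optim. Theory Appl.* 33 (1981).
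3. J. M. Borwein, A note on perfect duality and limiting Lagrangeans, *Math. Programming* 18 (1980), 330–337.
4. R. J. Duffin, Infinite programs, in *Linear Inequalities and Related Systems*, Princeton, 1956.
5. R. T. Rockafellar, *Conjugate Duality and Optimization*, SIAM, 1974.
6. R. T. Rockafellar, *Convex Analysis*, Princeton, 1970.
7. T. Tsuchiya, B. F. Lourenço, M. Muramatsu, T. Okuno, A limiting analysis on regularization of singular SDP and its implication to infeasible interior-point algorithms, arXiv:1912.09696.
8. M. A. Goberna, M. Volle, Duality for convex infinite optimization on linear spaces, arXiv:2106.14573.
9. S. M. Robinson, Regularity and stability for convex multivalued functions, *Math. Oper. Res.* 1 (1976), 130–143.
10. H. Attouch, H. Brezis, Duality for the sum of convex functions in general Banach spaces, in *Aspects of Mathematics and its Applications*, North-Holland, 1986.
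11. A. Brøndsted, R. T. Rockafellar, On the subdifferentiability of convex functions, *Proc. Amer. Math. Soc.* 16 (1965), 605–611.
12. C. Zălinescu, On the lower semicontinuity and subdifferentiability of the value function for conic linear programming problems, arXiv:2205.09561.
13. L. Asimow, Directed Banach spaces of affine functions, *Trans. Amer. Math. Soc.* 143 (1969), 117–132.
14. A. W. Wickstead, Compact subsets of partially ordered Banach spaces, *Math. Ann.* 212 (1975).
15. P. D. Khanh, V. V. H. Khoa, T. H. Mo, Algebraic Farkas lemma and strong duality for perturbed conic linear programming, arXiv:2601.10390.
16. E. A. Lifshits, Ideally convex sets, *Funct. Anal. Appl.* 4 (1970).
17. G. J. O. Jameson, Convex series, *Proc. Cambridge Philos. Soc.* 72 (1972).
18. H. Brezis, F. E. Browder, A general principle on ordered sets in nonlinear functional analysis, *Adv. Math.* 21 (1976), 355–364.
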